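# Stochastic-Gradient Exploration Is Nearly Optimal for Polynomial and Analytic Multi-Index Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how long exploration takes when the reward is a nonlinear link function of $k$ unknown projections of an action in the $d$-dimensional unit ball, observed in Gaussian noise. The answer is given by a convex set in $\mathbb R^k$, which we call the gradient hull of the link. For every $C^1$ link and uniformly random projections, no algorithm is likely to leave this set within $n$ rounds. Conversely, let $k$ be fixed, and let the link be a bounded polynomial of bounded degree or a fixed analytic function, such as a tanh network. A mini-batch stochastic-gradient method then comes within $O(\varepsilon)$ of the best reward in the hull after $\tilde O(n\varepsilon^{-2}+\varepsilon^{-k-2})$ rounds, provided $\varepsilon$ exceeds $d^{-1/2}$ by a logarithmic factor. It does not know the link and uses $O(d)$ amortized time per round. For a fixed analytic link, the minimax regret per round converges to an explicit staircase with steps at integer powers of $d$. For $k=1$ and any known bounded nondecreasing link, we also determine the burn-in cost up to logarithmic factors. This proves, for such links, a corrected form of a conjecture of Rajaraman, Han, Jiao and Ramchandran.**

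## I. Introduction

Dong, Wang and Yang [1] propose a cheap way to explore in parametric bandits: work in mini-batches, sample uniformly from a subset of actions, and keep only stochastic gradients. Their analysis needs the loss of every single round to be strongly convex in the parameter. They close by asking about richer rewards, such as neural networks.

For such rewards the difficulty lies elsewhere. The loss of one round is flat in most directions, and the learner may spend a long *burn-in* period before it finds any good action. The length of this period was known only for special links. Even for one monotone neuron, the general upper and lower bounds of [2] can differ by a factor of $d$. It was therefore unclear whether a more elaborate algorithm could explore polynomially faster than stochastic gradients.

We answer this question for multi-index rewards $F(\Theta^\top x)$ on the unit ball with Gaussian noise. There are four main results.

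1) **A limit for all algorithms.** For every $C^1$ link and uniformly random $\Theta$, the vectors $\Theta^\top x_t$ stay in an explicit convex set with high probability (Theorem 1).
2) **Near-optimality of stochastic gradients.** Fix $k$ and a constant accuracy. For bounded polynomials of bounded degree, and for fixed analytic links, a stochastic-gradient method matches the reward reached by any other algorithm with only a polylogarithmic slowdown (Theorem 2). This holds link by link, even when the competitor knows the link and has unlimited computation.
3) **The regret staircase.** For a fixed analytic link, we compute the limiting minimax regret per round at polynomial horizons, outside polylogarithmic windows around integer powers of $d$ (Theorem 3).
4) **Monotone links.** For $k=1$, we determine the burn-in cost of every known bounded nondecreasing link up to logarithmic factors, without any smoothness assumption (Theorem 4).

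### A. Related Work

Lattimore and Hao [3] found the minimax regret for the link $z^2$ up to logarithmic factors. Huang et al. [4] analyzed noisy power methods for low-rank quadratic and structured tensor rewards. The closest work is that of Rajaraman et al. [2], who bounded the burn-in cost of monotone single-index bandits and conjectured that an idealized form of their upper bound is tight. Rajaraman and Han [5] showed that SGD attains the upper bound of [2] for convex links and for links whose derivative is bounded below. Table I compares these results.

TABLE I
RESULTS ON INDEX BANDITS, UP TO LOGARITHMIC FACTORS.

| Paper | Links | Result |
|---|---|---|
| [3] | $z^2$ | Minimax regret |
| [4] | Quadratic and structured tensor | Optimal dependence on $d$ |
| [2] | Monotone, $k=1$ | Burn-in bounds, with a gap of up to $d$ |
| [5] | Subclasses of monotone, $k=1$ | SGD attains the upper bound of [2] |
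| **Theorems 1–3** | **Bounded-degree polynomial or fixed analytic, fixed $k$** | **Matching bounds on the reachable reward, link unknown** |
| **Theorem 4** | **Nondecreasing and known, $k=1$** | **Matching burn-in bounds** |

Our staircase is an interactive counterpart of the leap complexities for passive Gaussian data [6], [7]. Those describe restricted classes of algorithms through Hermite expansions. Ours holds for all algorithms and is determined by Taylor expansions.

Several ingredients come from earlier work. The one-point gradient estimate is from [8], and recovering hidden directions from a span of gradients appears in [9], [10]. Lower bounds on adaptive overlaps by change of measure appear in [2], [11]. The main new idea is to build the reference measure from a *shadow SGD* that runs on the learner's own actions. We analyze it with the usual potential for online least squares [12].

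## II. Preliminaries

Write $\mathbb B_m$ for the Euclidean unit ball of $\mathbb R^m$. In round $t$, a possibly randomized learner chooses $x_t\in\mathbb B_d$ using its past observations and receives $y_t$.

**Assumption 1** (Reward function). *We have $y_t=F(\Theta^\top x_t)+\xi_t$. The unknown matrix $\Theta\in\mathbb R^{d\times k}$ has orthonormal columns, $2k\le d$, and the link $F:\mathbb B_k\to\mathbb R$ is bounded and measurable.*

**Assumption 2** (Noise). *The $\xi_t$ are independent standard Gaussian variables.*

We call $\Theta^\top x$ the *index* of the action $x$. A network whose first layer has rank at most $k$ has this form, with the remaining weights absorbed into $F$. For continuous $F$, the minimax regret is

$$\mathrm{Reg}^*(n)=\inf_{\text{learner}}\ \sup_\Theta\ \mathbb E\sum_{t=1}^n\Big[\max_{\mathbb B_k}F-F(\Theta^\top x_t)\Big],$$

where the learner may know $F$.

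**Definition 1** (Gradient hull). *Let $F$ be $C^1$ and let $s,r>0$. A closed, convex, origin-symmetric set $K\subset\mathbb R^k$ is $s$-stable if*

$$s\nabla F(z)\in K\quad\text{for every }z\in K\cap\mathbb B_k .$$

*The gradient hull $\mathcal H(s,r)$ is the intersection of all $s$-stable sets containing $r\mathbb B_k$.*

The hull is itself $s$-stable. It is compact, because it lies in the ball of radius $\max\{r,\ s\max\|\nabla F\|\}$. For a horizon $n$ and $\delta\in(0,1)$, put

$$s=\frac{40k\sqrt n}{d},\qquad r=40k\sqrt{\frac{\log(6kn/\delta)}{d}},\qquad \mathcal H_{n,\delta}=\mathcal H(s,r),\tag{1}$$

and let $F^*_{n,\delta}$ be the maximum of $F$ on $\mathcal H_{n,\delta}\cap\mathbb B_k$.

## III. Algorithm

The algorithm measures gradients at random points. It therefore needs a condition that prevents a large gradient from hiding in a tiny region. We say that $\phi:\mathbb B_k\to\mathbb R$ satisfies *Markov's inequality with constant $A$* if, for all $z,z'\in\mathbb B_k$, the function $\psi(t)=\phi(z+t(z'-z))$ obeys

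$$\max_{[0,1]}|\psi'|\le A\max_{[0,1]}|\psi|.\tag{2}$$

**Assumption 3** (Link regularity). *The link is $C^2$. For some $A\ge1$, we have $|F|\le A$ and $\|\nabla F\|\le A$, and every directional derivative $\langle u,\nabla F\rangle$ satisfies (2).*

By the classical inequalities of Markov and Kellogg, a polynomial of degree at most $p$ with $|F|\le1$ on $\mathbb B_k$ satisfies Assumption 3 with $A=2p^2$. Its coefficients may depend on $d$ in any way. By Lemma 3 below, every function that is real analytic near $\mathbb B_k$ satisfies the assumption for some $A$. This includes fixed networks of any depth with tanh, sigmoid or softplus activations.

**Algorithm 1** Stochastic-Gradient Span Exploration

```
Require: k, accuracy ε, scale ℓ, number of batches J, batch size B.
 1: Draw a uniformly random J-dimensional subspace V_0 of R^d.
 2: for j = 1 to J do
 3:   Draw w_j uniformly from {w in V_{j-1} : ||w|| ≤ 1/2}. Set g_j = 0.
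 4:   for B rounds do
 5:     Draw a uniform unit vector v, play w_j + v/ℓ, and observe y.
 6:     Set g_j = g_j + y v / sqrt(B).
 7:   end for
 8:   Set V_j = V_{j-1} + span(g_j).
 9: end for
10: Let W be spanned by the top k left singular vectors of [g_1,...,g_J].
11: Play each point of an ε-net of the unit ball of W for ⌈ℓ²/ε²⌉ rounds.
12: Output: the net point with the largest average reward.
```

As in [1], each batch samples uniformly from one subset of actions and accumulates one stochastic gradient. Unlike plain SGD, the next anchor $w_j$ is a random point in the span of the directions found so far. The net in line 11 is obtained from a grid and has $O_k(\varepsilon^{-k})$ points. The algorithm never evaluates $F$.

## IV. Main Theory

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $F$ is $C^1$, and $\Theta$ is uniformly distributed. For every learner, with probability at least $1-\delta$,*

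$$\Theta^\top x_t\in\mathcal H_{n,\delta}\quad\text{for all }t\le n .$$

*On this event, no action played has mean reward above $F^*_{n,\delta}$.*

**Theorem 2.** *Under Assumptions 1–3, there is $C_0=C_0(k,A)$ with the following property. Let $n\ge1$ and $\varepsilon,\delta\in(0,1)$. Put*

$$\ell=C_0+\log\frac{nd}{\varepsilon\delta},\qquad J=\lceil\ell^2\rceil,\qquad B=\lceil n\ell^{8A+12}\varepsilon^{-2}\rceil,$$

*and assume $\ell\le\varepsilon\sqrt d/2$. For every $\Theta$, with probability at least $1-\delta$, the output $\hat x$ of Algorithm 1 satisfies*

$$F(\Theta^\top\hat x)\ge F^*_{n,\delta}-4A\varepsilon .$$

*The algorithm uses $N\le\ell^{8A+15}(n\varepsilon^{-2}+\varepsilon^{-k-2})$ rounds and $O(Nd)$ arithmetic operations, and stores $O(d\ell^2)$ numbers.*

The two theorems involve the same number $F^*_{n,\delta}$, so they combine directly.

**Corollary 1.** *In the setting of Theorem 2, suppose that some learner, for every $\Theta$, has probability greater than $\delta$ of playing an action of mean reward at least $\rho$ within $n$ rounds. Then, for every $\Theta$, Algorithm 1 finds an action of mean reward at least $\rho-4A\varepsilon$ within $N$ rounds, with probability at least $1-\delta$.*

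For a fixed analytic link, these bounds can be evaluated as $d\to\infty$. Call a subspace $U\subset\mathbb R^k$ *$p$-flat* if

$$\nabla\partial^\beta F(z)\in U\quad\text{for all }z\in U\cap\mathbb B_k\text{ and all multi-indices }|\beta|\le p-1 .$$

Intersections of $p$-flat subspaces are $p$-flat. Let $U_p$ be the smallest one.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Fix $k$, an integer $p\ge2$, and a link $F$ that is real analytic near $\mathbb B_k$. There is $C=C(F,p)$ such that, if $d\to\infty$ with $d^p\log^Cd\le n\le d^{p+1}/\log^Cd$, then*

$$\frac{\mathrm{Reg}^*(n)}{n}\longrightarrow\max_{\mathbb B_k}F-\max_{U_p\cap\mathbb B_k}F.\tag{3}$$

*Running Algorithm 1 and then repeating its output attains this limit. If $n=o(d^2)$, the limit is $\max_{\mathbb B_k}F-F(0)$.*

**Example 1** (Neural rewards). For $F(z)=\tanh z_1\tanh z_2\tanh z_3$, we have $U_2=\{0\}$ and $U_3=\mathbb R^3$. Regret therefore becomes sublinear at $n=\tilde\Theta(d^3)$. Now add $0.01\tanh z_1$ to the link. The gradient at the origin reveals the first coordinate, and the Hessian along that coordinate reveals the other two. Thus $U_2=\mathbb R^3$, and the threshold drops to $\tilde\Theta(d^2)$.

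Our last result needs no regularity. Let $k=1$, write $\theta=\Theta$, and let $F:[-1,1]\to[-1,1]$ be nondecreasing and known to the learner. Following [2], the *burn-in cost* $T^*$ is the least number of rounds after which some learner can output a unit vector $\hat x$ with $\mathbb E\langle\theta,\hat x\rangle\ge1/2$ for every $\theta$. Let $Z$ be one coordinate of a uniform unit vector in $\mathbb R^d$, and define

$$\Delta(\gamma)=\sup\{F(\tau')-F(\tau):-\gamma\le\tau\le\tau'\le\gamma,\ \tau'-\tau\le d^{-1/2}\},$$

$$\nu=\mathbb E\big(F(Z)-F(-Z)\big)^2,\qquad \mathcal T=\sum_{j=1}^d\frac1{\nu+\Delta(\sqrt{j/d})^2}.\tag{4}$$

**Theorem 4.** *There are universal constants $C,d_0$ such that, under Assumptions 1 and 2, for all $d\ge d_0$ and every nondecreasing $F:[-1,1]\to[-1,1]$ with $\nu>0$,*

$$\frac{\mathcal T}{C\log\mathcal T}\le T^*\le C\,\mathcal T\log^4\mathcal T .$$

Without $\nu$, the sum in (4) is the discrete form of the expression conjectured to be tight in [2]. The correction is necessary. For $F(z)=\mathbf 1\{z\ge2/\sqrt d\}$, the uncorrected sum is infinite, whereas $T^*=\tilde\Theta(d)$.

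**Example 2** (Power links). For $F(z)=\operatorname{sign}(z)|z|^q$, Theorem 4 gives $T^*=\tilde\Theta(d^{1+q})$ for $0<q\le1$, $\tilde\Theta(d^2)$ for $1\le q\le2$, and $\tilde\Theta(d^q)$ for $q\ge2$. The general lower bound of [2] is $\tilde\Omega(d^{\max\{1,q\}})$.

## V. Proofs

### Step 1: The shadow SGD

**Lemma 1.** *Let $\vartheta\in\mathbb R^d$ be random, with $\mathbb Ee^{\langle\vartheta,w\rangle}\le e^{\|w\|^2/2}$ for all $w$. In round $t$, using its past observations and a seed independent of $\vartheta$, a learner chooses $x_t\in\mathbb B_d$ and a measurable function $f_t$ satisfying*

$$|f_t(z)-f_t(z')|\le\Delta\,(1+|z-z'|)\quad\text{for all }z,z'\in\mathbb R,$$

*where $\Delta$ is a constant. It observes $y_t=f_t(\langle\vartheta,x_t\rangle)+\xi_t$. Then, for each $t\le n+1$ and $\lambda>0$,*

$$\mathbb P\big(\langle\vartheta,x_t\rangle^2>352\,n\Delta^2+34\lambda\big)\le6e^{-\lambda}.$$

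*Proof.* Put $\eta=16\Delta^2$ and $V=n\eta$. We may assume $\eta\le1/8$. Indeed, one round can be simulated by $M$ rounds with link $f_t/\sqrt M$, by summing the observations and dividing by $\sqrt M$. This leaves $n\Delta^2$ unchanged.

Let $\xi'_t$ be fresh standard Gaussian variables. Starting from $w_1=0$, run the following noisy least-squares SGD, which the learner does not see:

$$e_t=\langle\vartheta-w_t,x_t\rangle,\qquad o_t=\sqrt\eta\,e_t+\xi_t',\qquad w_{t+1}=w_t+\sqrt\eta\,o_tx_t .$$

Let $\mathbb P$ be the joint law of $\vartheta$, the seed, and $(y_t,o_t)_{t\le n}$. Define a second law $\mathbb Q$ using the same prior, learner and recursion for $w_t$, but drawing

$$o_t\sim\mathcal N(0,1),\qquad y_t\sim\mathcal N\big(f_t(\langle w_t,x_t\rangle),1\big)$$

independently given the past. Under $\mathbb Q$, all the $x_t$ and $w_t$ are independent of $\vartheta$.

Put $\beta_t=f_t(\langle\vartheta,x_t\rangle)-f_t(\langle w_t,x_t\rangle)$ and $S=\eta\sum_{t\le n}e_t^2$. The hypothesis on $f_t$ gives

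$$\sum\beta_t^2\le2\Delta^2\sum(1+e_t^2)=(V+S)/8.\tag{5}$$

The log-likelihood ratio is

$$\Lambda=\log\frac{d\mathbb P}{d\mathbb Q}=\sqrt\eta\sum e_to_t-\frac S2+\sum\Big(\beta_t\xi_t+\frac{\beta_t^2}2\Big).\tag{6}$$

Let $\Phi=\langle\vartheta,w_{n+1}\rangle-\|w_{n+1}\|^2/2$. Telescoping, and using $\|x_t\|\le1$, gives

$$\Phi\ge\sqrt\eta\sum e_to_t-\frac\eta2\sum o_t^2.\tag{7}$$

Independence under $\mathbb Q$ yields $\mathbb E_{\mathbb P}e^{\Phi-\Lambda}=\mathbb E_{\mathbb Q}e^\Phi\le1$. Each of the following inequalities therefore fails with $\mathbb P$-probability at most $e^{-\lambda}$:

$$\Phi-\Lambda\le\lambda,\qquad \sum\beta_t\xi_t\le\tfrac12\sum\beta_t^2+\lambda,$$

$$\sqrt\eta\sum e_t\xi_t'\le\tfrac12S+\lambda,\qquad \eta\sum\xi_t'^2\le2V+\lambda .$$

The second and third use the Gaussian exponential martingale. The fourth uses $\mathbb Ee^{\eta\xi_t'^2}\le e^{2\eta}$.

Suppose all four hold. Since $\frac\eta2\sum o_t^2\le\eta S+\eta\sum\xi_t'^2$, equations (5)–(7) give

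$$\frac S2\le\frac S8+2V+\frac{V+S}8+3\lambda .$$

Hence $S\le9V+12\lambda$. Substituting in (6),

$$\Lambda\le S+\sum\beta_t^2+2\lambda\le11V+16\lambda .$$

Under $\mathbb Q$, the event $\langle\vartheta,x_t\rangle^2>22V+34\lambda$ has probability at most $2e^{-11V-17\lambda}$. Its $\mathbb P$-probability is thus at most $4e^{-\lambda}+2e^{-\lambda}$. ∎

The uniform law on a centered sphere of radius $\sqrt m$ in an $m$-dimensional subspace satisfies the hypothesis on $\vartheta$. Its one-dimensional marginals are symmetric, with even moments at most those of $\mathcal N(0,1)$.

### Step 2: Confinement to the hull

*Proof of Theorem 1.* Write $\mathcal H=\mathcal H_{n,\delta}$. John's theorem gives a centered ellipsoid $E$ with $E\subset\mathcal H\subset\sqrt kE$. Let $u_i$ be its orthonormal axes and $\alpha_i$ its semiaxis lengths. Then $\alpha_i\ge r/\sqrt k$, and $\mathcal H$ contains the box

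$$\mathcal Q=\{z:|\langle u_i,z\rangle|\le\alpha_i/\sqrt k\ \text{ for all }i\}.$$

Stability of $\mathcal H$ implies

$$|\partial_{u_i}F|\le L_i:=\sqrt k\,\alpha_i/s\quad\text{on }\mathcal H\cap\mathbb B_k.\tag{8}$$

On the convex set $\mathcal Q\cap\mathbb B_k$, the link is therefore 1-Lipschitz for the norm $\sum_iL_i|\langle u_i,z\rangle|$. By McShane's extension theorem, this restriction extends to a function $\tilde F$ on $\mathbb R^k$ with the same Lipschitz bound. Run the learner with rewards generated by $\tilde F$.

Fix $i$ and condition on the vectors $\Theta u_j$ for $j\ne i$. With $m=d-k+1\ge d/2$, the vector $\vartheta=\sqrt m\,\Theta u_i$ is uniform on the sphere of radius $\sqrt m$ in their orthogonal complement. Given $x_t$, the mean reward is a known $L_i/\sqrt m$-Lipschitz function of $\langle\vartheta,x_t\rangle$.

Apply Lemma 1 with $\lambda=\log(6kn/\delta)$, and take a union bound over $i$ and $t$. With probability at least $1-\delta$,

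$$\langle u_i,\Theta^\top x_t\rangle^2\le\frac{352\,nL_i^2}{m^2}+\frac{34\lambda}m\le\frac{1408+68}{1600}\cdot\frac{\alpha_i^2}k$$

for all $i$ and all $t\le n$. On this event every index lies in $\mathcal Q\cap\mathbb B_k$, where $\tilde F=F$. With the same seed and noise, the runs on $F$ and $\tilde F$ then coincide. ∎

### Step 3: Growth of the gradient span

**Lemma 2.** *Let $\phi$ satisfy (2). Let $E\subset\mathbb B_k$ be a nondegenerate centered ellipsoid with associated norm $\|\cdot\|_E$, and put $\mu=\max_E|\phi|$ and $c_1=1/(8A\,16^A)$.*

*(a) For all $z\in\mathbb B_k$, we have $|\phi(z)|\le2\mu\max\{1,\|z\|_E\}^{2A}$.*

*(b) There is $z^*\in E/4$ such that $\phi$ or $-\phi$ is at least $c_1\mu$ throughout $z^*+2c_1E$.*

*Proof.* By (2), shrinking a segment $[0,z]$ by the factor $1-1/(2A)$ reduces the maximum of $|\phi|$ on it by at most one half. For $z\notin E$, at most $1+2A\log\|z\|_E$ such steps bring the segment into $E$. This proves (a).

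Applying (a) to $E/4$ gives $z^*\in E/4$ with $|\phi(z^*)|\ge\mu/(2\cdot16^A)$. If $z\in E/2$ and $\|v\|_E=1$, the segment $[z-v/2,z+v/2]$ lies in $E$. Thus (2) gives $|\partial_v\phi(z)|\le A\mu$. On $z^*+2c_1E\subset E/2$, the function therefore differs from $\phi(z^*)$ by at most $\mu/(4\cdot16^A)$. This proves (b). ∎

*Proof of Theorem 2.* Constants $c,C>0$ depend only on $k$ and $A$. We choose $C_0$ last, so that $\ell$ is large compared with these constants. With $s,r$ from (1), put

$$r_0=\frac12\sqrt{\frac Jd},\qquad \eta=\frac\varepsilon{\ell^3},\qquad s'=\frac s\eta,\qquad \kappa=\frac{\sqrt B}{\ell d}.$$

The parameter choices imply $2J\le d$, $r\le r_0\le\varepsilon/2$, and $\kappa\ge s'\ell^{4A+1}$.

*Signal and noise.* Let $b$ be uniform in $\mathbb B_d$. By the divergence theorem,

$$g_j=\Theta a_j+\zeta_j,\qquad a_j=\kappa\,\mathbb E_b\nabla F\big(\Theta^\top(w_j+b/\ell)\big),$$

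where $\zeta_j$ has mean zero given the past and $w_j$.

For i.i.d. Euclidean vectors $X_i$ and $q\ge2$, symmetrization and the Khintchine–Kahane inequality give

$$\Big\|B^{-1/2}\sum_{i\le B}(X_i-\mathbb EX_i)\Big\|_{L^q}\le C\sqrt q\,\|X_1\|_{L^q}.$$

Here $\|yv\|_{L^q}\le C\sqrt q$ and $\|y\Theta^\top v\|_{L^q}\le Cq/\sqrt d$. Take $q=\ell$. Except with probability $2Je^{-\ell}\le\delta/4$, every batch satisfies

$$\|\zeta_j\|\le C\ell,\qquad\|\Theta^\top\zeta_j\|\le C\ell^{3/2}/\sqrt d.\tag{9}$$

The indices available after $j$ batches form the ellipsoid $\mathcal R_j=\Theta^\top(V_j\cap\mathbb B_d)$. Concentration of a random projection, applied to a net of the column space of $\Theta$, gives

$$r_0\mathbb B_k\subset\mathcal R_0\tag{10}$$

except with probability $Ce^{-cJ}\le\delta/4$.

*Measured gradients become available indices.* Define

$$K_j=\operatorname{conv}\big(r_0\mathbb B_k\cup\{\pm a_1,\dots,\pm a_j\}\big).$$

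If (10) holds and the first $j$ batches satisfy (9), then

$$K_j\cap\mathbb B_k\subset C\ell\,\mathcal R_j.\tag{11}$$

To see this, write $z\in K_j\cap\mathbb B_k$ as $z_0+\sum t_ia_i$, with $\|z_0\|\le r_0$ and $\sum|t_i|\le1$. The vector

$$x=\sum t_ig_i=\Theta(z-z_0)+\sum t_i\zeta_i$$

lies in $V_j$ and has norm at most $C\ell$. Also $\|z-\Theta^\top x\|\le C\sqrt\ell\,r_0$. By (10), this remainder belongs to $C\sqrt\ell\,\mathcal R_0$, which proves (11).

*An unstable set grows.* Call $j\in\{0,\dots,J-1\}$ *active* if (10) holds, the first $j$ batches satisfy (9), and $K_j$ is not $s'$-stable. This event is determined before $w_{j+1}$ is drawn. We claim that, for active $j$,

$$\mathbb P\big(\operatorname{vol}K_{j+1}\ge2\operatorname{vol}K_j\mid\text{past}\big)\ge p_0,\tag{12}$$

where $p_0=p_0(k,A)>0$.

By separation, there are $z\in K_j\cap\mathbb B_k$ and a unit vector $u$ such that $\phi=\langle u,\nabla F\rangle$ satisfies

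$$s'\phi(z)>h:=\max_{K_j}\langle u,\cdot\rangle .$$

Let $D=\dim V_j\in[J,2J]$ and $E=\mathcal R_j/(2\sqrt D)$. By (11), $\|z\|_E\le C\ell^2$. Lemma 2(a) then gives

$$\mu:=\max_E|\phi|\ge\frac{ch}{s'\ell^{4A}}.$$

Take $z^*$ from Lemma 2(b). In linear coordinates that turn $E$ into the unit ball, $\Theta^\top w_{j+1}$ has density proportional to $(1-\|y\|^2/D)_+^{(D-k)/2}$. This density is bounded below by a constant on that ball. Hence $\Theta^\top w_{j+1}\in z^*+c_1E$ with probability at least $p_0$.

Suppose this happens. By (10), $E$ contains the ball of radius $1/(6\sqrt d)$. Therefore

$$Y:=\|\Theta^\top b/\ell\|_E\le6\sqrt d\,\|\Theta^\top b\|/\ell .$$

Every fixed positive moment of $Y$ tends to zero as $\ell\to\infty$, uniformly in $d$. The two parts of Lemma 2 give

$$\frac{|\langle u,a_{j+1}\rangle|}\kappa\ge c_1\mu\,\mathbb P(Y\le c_1)-2\mu\,\mathbb E\big[(1+Y)^{2A}\mathbf 1\{Y>c_1\}\big]\ge\frac{c_1\mu}2 .$$

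Since $\kappa\ge s'\ell^{4A+1}$, we obtain $|\langle u,a_{j+1}\rangle|\ge2kh$.

Let $\sigma$ be the $(k-1)$-dimensional volume of $K_j\cap u^\perp$, with $\sigma=1$ if $k=1$. Among parallel sections of a symmetric convex body, the central one is largest. Thus $\operatorname{vol}K_j\le2h\sigma$. The set $K_{j+1}$ contains the two cones over this section with vertices $\pm a_{j+1}$, whose total volume is at least $4h\sigma$. This proves (12).

All the $K_j$ lie between the balls of radii $r_0$ and $\max\{r_0,A\kappa\}$. Their volume can therefore double at most $C\ell$ times. By (12), the probability that every $j<J$ is active is at most

$$\mathbb P\big(\mathrm{Bin}(J,p_0)\le C\ell\big)\le e^{-c\ell^2}\le\delta/4 .$$

So, with probability at least $1-3\delta/4$, both (9) and (10) hold and some $K_j$ is $s'$-stable.

*The output.* For such $j$, the set $K'=\operatorname{conv}(r_0\mathbb B_k\cup\eta K_j)$ is contained in $K_j$. It is $s$-stable, because $s\nabla F(K'\cap\mathbb B_k)\subset\eta K_j$. Hence $\mathcal H_{n,\delta}\subset K'$. Every $z\in\mathcal H_{n,\delta}\cap\mathbb B_k$ thus has the form

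$$z=z_0+\eta\sum t_ia_i,\qquad\|z_0\|\le r_0,\quad\sum|t_i|\le1 .$$

Let $G=[g_1,\dots,g_J]$ and $\Xi=[\zeta_1,\dots,\zeta_J]$, and let $P$ be the orthogonal projection onto $W$. The matrix $G-\Xi$ has rank at most $k$, so in operator norm

$$\|(I-P)G\|\le\|\Xi\|\le C\ell^2 .$$

Since $\Theta z=\Theta z_0+\eta(G-\Xi)t$, it follows that

$$\|(I-P)\Theta z\|\le r_0+2\eta\|\Xi\|\le\varepsilon .$$

Thus the action $P\Theta z\in W\cap\mathbb B_d$ has index within $\varepsilon$ of $z$. Some net point consequently has mean reward at least $F^*_{n,\delta}-2A\varepsilon$.

All the averages in line 11 are accurate to within $\varepsilon$, except with probability $C\varepsilon^{-k}e^{-\ell^2/2}\le\delta/4$. The output then loses at most a further $2\varepsilon\le2A\varepsilon$, as claimed.

The round count follows from the parameters. Orthogonalization and the singular value decomposition take $O(dJ^2)=O(Nd)$ operations in total and store $O(dJ)$ numbers. ∎

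### Step 4: Analytic links

The next lemma uses the standard Bautin-ideal argument; see [13].

**Lemma 3.** *All members of a finite-dimensional space of functions real analytic near $\mathbb B_k$ satisfy (2) with a common constant.*

*Proof.* We use Cartan's division theorem [14, Section II.D] in the following form. Fix holomorphic germs $g_0,\dots,g_M$ at a point, and a neighborhood $O$ of that point. There are a smaller neighborhood $O'$ and a constant $C$ such that every bounded holomorphic $h$ on $O$, whose germ lies in the ideal generated by the $g_i$, can be written on $O'$ as $\sum h_ig_i$ with $|h_i|\le C\sup_O|h|$.

Let $\Omega$ be the compact set of triples $(\phi,z,v)$, where $\phi$ has unit norm in the given space, $z\in\mathbb B_k$, and $\|v\|=1$. Expand $\phi(z+tv)=\sum_jc_jt^j$. The coefficients are holomorphic on a fixed complex neighborhood of $\Omega$, where $|c_j|\le CR^j$ for some $R$.

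At each point of $\Omega$, the ring of holomorphic germs is Noetherian, so finitely many of the $c_j$ generate the ideal of all of them. The division theorem and compactness give $M$ and $C'$ such that

$$|c_j|\le C'R^j\max_{i\le M}|c_i|\quad\text{on }\Omega,\text{ for all }j .$$

On a segment of small length $h$, we have $\psi(t)=\sum c_jh^jt^j$. Put $m=\max_{i\le M}|c_i|h^i$. The terms with $j>M$ contribute $O(hm)$ to both $\psi$ and $\psi'$ on $[0,1]$. The remaining polynomial has maximum modulus at least $cm$ and derivative at most $Cm$, by equivalence of norms in finite dimension.

This proves (2) for segments of length at most some $h_0>0$. Covering a longer segment by segments of length $h_0$ costs a factor of at most $2/h_0$. ∎

*Proof of Theorem 3.* Take $\delta=1/d$ throughout.

*Lower bound.* If $n=o(d^2)$, the hull lies in a ball of radius $o(1)$. Theorem 1 gives the stated lower bound, and playing $x=0$ attains it.

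Now let $n\le d^{p+1}/\log^Cd$, and put $K=U_p+r\mathbb B_k$. The component of $\nabla F$ orthogonal to $U_p$ vanishes on $U_p\cap\mathbb B_k$, together with its derivatives up to order $p-1$. By Taylor's theorem, this component is $O(r^p)$ on $K\cap\mathbb B_k$.

For $C>p-1$, equation (1) gives $sr^{p-1}\to0$. Hence $K$ is $s$-stable for large $d$, and

$$F^*_{n,\delta}\le\max_{U_p\cap\mathbb B_k}F+O(r).$$

Theorem 1 now gives the lower bound in (3).

*Upper bound.* Apply Theorem 2 with horizon parameter $n'=\lceil d^p\log d\rceil$ and $\varepsilon=1/\log d$. If $C$ is large enough, the algorithm uses $o(n)$ rounds. It remains to prove

$$\liminf F^*_{n',\delta}\ge\max_{U_p\cap\mathbb B_k}F.\tag{13}$$

Let $u_i,\alpha_i$ describe the John ellipsoid of $\mathcal H_{n',\delta}$, as in Step 2. From any subsequence, extract a further one along which the $u_i$ converge and each $\alpha_i$ either stays bounded or tends to infinity. Call these axes *short* and *long*, respectively. Let $U$ be the limiting span of the long axes.

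Put $b_i=\min\{\alpha_i,1\}$, so $b_i\ge d^{-1/2}$. The box with half-widths $b_i/\sqrt k$ lies in $\mathcal H_{n',\delta}\cap\mathbb B_k$. Apply Lemma 3 to the span of all derivatives of $F$ of order at most $p$. Starting from (8), and using (2) repeatedly on segments parallel to the axes, we obtain on this box

$$|\partial_{u_{i_1}}\cdots\partial_{u_{i_m}}F|\le\frac{C'\alpha_{i_1}}{s\,b_{i_2}\cdots b_{i_m}},\qquad1\le m\le p .$$

Suppose one of these axes is short. Derivatives commute, so we may take $\alpha_{i_1}$ to be the smallest semiaxis involved. Then $\alpha_{i_1}=O(b_{i_1})$, and the right side is

$$O\big(b_{i_1}^{2-m}/s\big)=O\big(d^{(p-2)/2}/s\big)=o(1).$$

In the limit, every derivative of order at most $p$ that involves a direction in $U^\perp$ vanishes on $U\cap k^{-1/2}\mathbb B_k$. By analyticity it vanishes on $U\cap\mathbb B_k$. Thus $U$ is $p$-flat and contains $U_p$.

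For large $d$, the hull contains the unit ball of the span of its long axes. These balls converge to $U\cap\mathbb B_k$, which proves (13). ∎

### Step 5: Monotone links

*Proof of Theorem 4.* In this step all constants are universal. Put

$$L=\log(4d/\nu),\qquad \Delta_j=\Delta(\sqrt{j/d}),\qquad \omega(z)=F(z)-F(-z).$$

Monotonicity gives $\nu\ge\mathbb P(|Z|\ge d^{-1/2})\Delta_1^2$. Hence $\mathcal T\ge c/\nu$. Also $\mathcal T\ge d/8$, so $L\le C\log\mathcal T$.

*Lower bound.* Let $\theta$ be uniform. First compare the experiment with a null experiment in which every mean reward is $F(0)$. Under the null law, the actions are independent of $\theta$. By monotonicity, the relative entropy of the null joint law with respect to the true one is at most $n\nu/2$. Pinsker's inequality gives $\mathbb E\langle\theta,\hat x\rangle\le\sqrt{n\nu}$. Therefore

$$T^*\ge1/(4\nu).\tag{14}$$

Next let $CL\le j\le d/16$. Replace $F$ by the function obtained by clipping its argument to $[-\sqrt{j/d},\sqrt{j/d}]$. Lemma 1 applies with $\vartheta=\sqrt d\,\theta$ and $\Delta=\Delta_j$. Take

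$$n=\Big\lfloor\frac{j}{704(\nu+\Delta_j^2)}\Big\rfloor\le e^L,\qquad\lambda=j/68,$$

and regard the output as $x_{n+1}$.

Except with probability $6(n+1)e^{-j/68}\le1/8$, all actions and the output have overlap at most $\sqrt{j/d}\le1/4$ in absolute value. On that event, the clipped and original runs coincide. Thus $\mathbb E\langle\theta,\hat x\rangle<1/2$, and

$$\frac1{\nu+\Delta_j^2}\le\frac{704\,T^*}j.\tag{15}$$

Use (14) for $j<CL$ and (15) for the remaining $j\le d/16$. These terms of (4) sum to at most $C'LT^*$. The terms are nonincreasing, so the full sum is at most 32 times larger.

*Upper bound.* As in [2], [3], we add up many weakly correlated directions. Call a random unit vector $X$ *useful* if its law is invariant under rotations fixing $\theta$, and

$$\mathbb E\langle\theta,X\rangle\ge c/\sqrt d,\qquad\mathbb E\langle\theta,X\rangle^2\le CL/d .$$

There are two ways to sample such vectors.

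*Sampler I: search.* Values with $|\omega|<\sqrt\nu/2$ contribute at most $\nu/4$ to $\nu$. Splitting the other values into dyadic ranges gives $g\in(0,2]$ such that

$$g^2\,\mathbb P(\omega(Z)\ge g)\ge c\nu/L .$$

Draw a uniform unit vector $v$, and play each of $v$ and $-v$ for $\lceil CL/g^2\rceil$ rounds. Accept $v$ if the difference of the two averages exceeds $g/2$. Repeat until a vector is accepted.

The acceptance probability is a nondecreasing function of $z=\langle\theta,v\rangle$. It is at least $1/2$ when $\omega(z)\ge g$, and at most $e^{-5L}$ when $z\le0$. The overall acceptance probability is at least $e^{-2L}$, so negative overlaps contribute negligibly to the mean. Conditional on being positive, the accepted overlap stochastically dominates $|Z|$. This gives the mean bound.

The accepted law has density at most $e^{2L}$ relative to the uniform law. Together with the sub-Gaussian tail of $Z$, this gives the second-moment bound. One useful vector costs at most $CL^2/\nu$ rounds in expectation.

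*Sampler II: a signed gradient.* Suppose we hold a unit vector $w$ with $\langle\theta,w\rangle\ge2\gamma$, where $\Delta(\gamma)>0$. Choose $[\tau,\tau']\subset[-\gamma,\gamma]$ of length at most $d^{-1/2}$ with $F(\tau')-F(\tau)\ge\Delta(\gamma)/2$.

To test an action $x$, play it $\lceil CL/\Delta(\gamma)^2\rceil$ times. Let $\chi(x)$ be the sign of the average reward minus $(F(\tau)+F(\tau'))/2$. Its mean is $h(\langle\theta,x\rangle)$ for a nondecreasing function $h$. Except with probability $e^{-5L}$, the test returns $-1$ at overlaps at most $\tau$ and $+1$ at overlaps at least $\tau'$.

Perform $\lceil\log_2d\rceil$ bisection steps on the actions $tw$, for $t\in[-1/2,1/2]$. If no test errs, the endpoints $t_\pm$ always satisfy $t_-\langle\theta,w\rangle\le\tau'$ and $t_+\langle\theta,w\rangle\ge\tau$. At the end, $z_0=t_+\langle\theta,w\rangle$ lies in $[\tau,\tau'+1/d]$.

For a fresh uniform unit vector $v$, return $X=\chi(t_+w+v/2)\,v$. Then

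$$\mathbb E\langle\theta,X\rangle=\mathbb E\big[Z_+\big(h(z_0+Z/2)-h(z_0-Z/2)\big)\big]\ge\mathbb E\big[Z\,\mathbf 1\{Z\ge4/\sqrt d\}\big]\ge c/\sqrt d .$$

The second moment is $1/d$, and the required invariance holds because the law of the test depends on $v$ only through $\langle\theta,v\rangle$. So $X$ is useful. After the bisection, each such vector costs $O(L/\Delta(\gamma)^2)$ rounds.

*Combining the samplers.* Run one stage for each $i\ge0$ with $\gamma_i=2^i/\sqrt d\le1/4$. In stage $i$, normalize the sum of $M_i=\lceil C_1L^24^i\rceil$ conditionally independent useful vectors, where $C_1$ is a large constant.

By Chebyshev's and Markov's inequalities, except with probability $1/(50L)$, the component of this sum along $\theta$ is at least $cM_i/(2\sqrt d)$ and its orthogonal component has norm at most $10\sqrt{LM_i}$. The resulting overlap is at least $\min\{0.9,8\gamma_i\}$.

Sampler II is therefore available in every stage $i\ge1$, with $\gamma=\gamma_i$. Use it when $\Delta(\gamma_i)^2\ge\nu$, and use Sampler I otherwise and in stage 0. The expected total cost is at most

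$$CL^4\Big(\frac1\nu+\sum_{i\ge1}\frac{4^i}{\nu+\Delta(\gamma_i)^2}\Big)\le C'L^4\,\mathcal T .$$

For the last inequality, compare stage $i$ with the terms $4^{i-1}<j\le4^i$ of (4).

Stop with an arbitrary output if the cost reaches 100 times this bound. There are at most $L$ stages, and the last has $\gamma_i>1/8$. The output thus has overlap at least $0.9$ with probability at least $0.9$. Its expected overlap exceeds $1/2$. ∎

## VI. Conclusion

For multi-index bandits on the unit ball with Gaussian noise and fixed $k$, the gradient hull describes what exploration can achieve under bounded polynomial links of bounded degree and under fixed analytic links. At constant accuracy, uniform mini-batches and stochastic gradients achieve it with a polylogarithmic slowdown. Knowing the link or using more computation cannot give a polynomial advantage. The same lower-bound lemma determines, up to logarithmic factors, the burn-in cost of all known bounded nondecreasing single-index links.

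We have not optimized the logarithmic factors, and Theorem 3 identifies only the leading linear term of the regret. The upper bound does not cover growing $k$, or ReLU networks with $k\ge2$. These cases are left open.
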